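# Near-Optimal Sample-Based Planning via Budgeted Homomorphisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a hidden abstraction can be discovered from a planner's own samples at polynomial cost, and then used almost as well as any sample-based planner could use it. Suppose an MDP has an unknown local homomorphism with $k$ classes, and that our stored states include one unlabeled state from each class. With polynomially many simulator calls, our algorithm builds a $k$-state MDP that no search of $T$ calls can tell from the true one. It also returns a planner within $\epsilon$ of the best $T$-call planner, even one designed for the domain. It needs no features and no separation between classes, and its cost is independent of the number of states and of the branching factor. The homomorphism may be approximate, and we show that the largest tolerable error is $1/T$, up to factors polynomial in the depth and $1/\epsilon$. We also show that visiting the classes is necessary.

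**Keywords:** Abstraction; Planning; Monte-Carlo tree search; Sample complexity

## 1. INTRODUCTION

Sparse Sampling [1] and UCT [2] plan at a cost that is independent of the number of states but at least exponential in the depth $H$ in the worst case. Jiang, Singh and Lewis [3] proposed to reduce this cost by finding local approximate homomorphisms in the planner's own trajectories. Their experiments showed gains, and showed that smaller budgets favor coarser abstractions. Their theorem, however, needs a number of trajectories that is a tower of exponentials in $H$, and they left open a theory of why discovered abstractions help. Later guarantees assume that the abstraction is given [4], is on a given list [5], or is built for a tabular problem [6]. With no assumption at all, exploiting an unknown abstraction takes exponentially many samples [7].

We establish the following.

1) We define *budgeted homomorphisms*, which merge states that a search of $T$ calls cannot tell apart. They include the approximate homomorphisms of [3]. Learning an abstract MDP that is accurate in the sense of [3] can take exponentially many calls, even with three classes per depth, all of them visited.

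2) Our main result is that budgeted accuracy is achievable with polynomially many calls once each class has been visited. The learned model is accurate for all $T$-call searches at once, and it yields a planner that is $\epsilon$-optimal among all $T$-call planners. For approximate homomorphisms, we compete with each planner using only the classes that it visits.

3) Homomorphism error $O(\epsilon/(H^2T))$ is harmless, while error $11H^2/T$ can make the problem exponentially hard.

4) Every algorithm that learns such a model must visit the reachable classes. Our cost is nearly linear in the number of stored states, so exploration is the only statistical obstacle.

Our algorithm descends from Angluin's methods for deterministic automata [8, 9], and it uses the idea of splicing a counterexample from Rivest and Schapire [10]. Earlier stochastic versions converge in the limit when outputs determine the next state [11], or treat hidden Markov models without actions [12, 13]. Defining equivalence through tests that copy states is due to Larsen and Skou [14], and Nixon [15] studies quotients of POMDPs defined by bounded agents.

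The closest work is by Krishnamurthy, Li and Sekhari [16], who also fit a small model on sampled states and repair it with rollouts. They treat policies in a class $\Pi$, in exact Block MDPs, with resets that dominate every transition distribution and a cost polynomial in $\log|\Pi|$. We treat all branching searches, of which there are doubly exponentially many, and we allow an approximate abstraction. Their policies can read the state and our searches cannot, so neither result contains the other.

### 1.1 Preliminaries: MDPs and Planners

A local-layered MDP $M$ has countable layers $S_0=\{s_0\},S_1,\dots,S_H$, with $K$ actions and $B$ *signals*. A *call* at $(s,a)$, where $s\in S_d$ and $d<H$, returns an independent draw $(o,s')\sim P(s,a)$ with $s'\in S_{d+1}$. The signal $o$ carries the reward and anything else that is visible, such as a die roll. The *return* of an episode is a known $[0,1]$-valued function of its actions and signals, for example a normalized discounted sum of rewards. States are delivered as *handles* of known depth. A handle can be stored and passed back to the simulator, but it cannot be inspected or compared.

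A **$T$-program** $w$ is a randomized procedure whose input is one handle of a specified depth. It makes at most $T$ calls, each at its input or at a handle produced by an earlier call, and outputs $Z\in[0,1]$. We write
$$V_M(w,s)=\mathbb E[Z],\qquad L_M(w,s)=1+\mathbb E[\text{number of calls}],$$
and omit $s$ when it is the root.

For $T\ge H$, a **$T$-planner** is a $T$-program at the root that declares $H$ of its calls, before making them, to be its moves. The moves form a path from the root, and the output is their return. All other calls are search. Let $\mathrm{OPT}_T=\max_\pi V_M(\pi)$ over $T$-planners.

This class includes Sparse Sampling and UCT on action-signal histories [17], with any parameters that fit the budget. It also includes planners written with full knowledge of $M$. It excludes planners that read the names of states.

## 2. BUDGETED HOMOMORPHISMS HELP PLANNING

**Homomorphisms.** An abstraction $g$ partitions each layer into classes, and its size is the total number of classes. It is a *homomorphism with error $\xi$* if, for any two states in a class and any action, the two laws of (signal, next class) are within total variation distance $\xi$. It is *exact* if $\xi=0$. When the signal is a Bernoulli reward drawn independently of the next state, the errors $(\epsilon_T,\epsilon_R)$ of [3, 18] give $\xi\le\epsilon_T+2\epsilon_R$.

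We call $g$ a *budgeted homomorphism*, or **$(T,\lambda)$-homomorphism**, if
$$|V_M(w,s)-V_M(w,s')|\le\lambda\,L_M(w,s)\tag{1}$$
for all $T$-programs $w$ and all $s,s'$ in the same class. The condition weakens as $T$ decreases, so smaller budgets admit coarser abstractions.

**Claim 1.** *A homomorphism with error $\xi$ is a $(T,\xi)$-homomorphism for every $T$.*

*Proof.* Couple the runs from $s$ and $s'$ so that signals and classes agree for as long as possible. Each call made while they agree breaks the agreement with probability at most $\xi$. ∎

### 2.1 From approximate to budgeted homomorphisms

**Claim 2.** *There is an MDP in which collapsing each layer $1\le d\le H/2$ to one class gives a $(T,\,T2^{2-H/2})$-homomorphism, although no homomorphism with error below $1/H$ collapses any of these layers.*

*Proof by example.* In the *Fresh-Lock* domain, every action at the root leads to a *live* state. Each live state is generated with a fair hidden bit. The action equal to this bit leads to a new live state. The other action leads to a *dead* state, and dead states lead to dead states. All signals are blank, except that the correct action at a live state of depth $H-1$ signals *win*. The return is 1 for a win and 0 otherwise. Three classes per depth give an exact homomorphism.

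Feed a program blank signals throughout. This produces a tree of calls that is independent of the hidden bits, and the true run follows that tree until its first win. From depth $d$, a win requires matching at least $H-1-d$ fresh bits. By a union bound,
$$\Pr[\text{a }T\text{-program started at depth }d\text{ sees a win}]\le T\,2^{-(H-1-d)}.\tag{2}$$
So from every state of depth $d\le H/2$, the expected output is within $T2^{1-H/2}$ of its all-blank value, which gives (1).

On the other hand, backward induction shows that under a homomorphism with error $\xi$, optimal values within a class differ by at most $H\xi$. Live and dead states have optimal values 1 and 0. ∎

The example also determines what we can hope to prove. Its optimal value is 1, but $\mathrm{OPT}_T\le T2^{1-H}$, so the benchmark must be $\mathrm{OPT}_T$. Moreover, rewiring the root to a dead state lowers the optimal value to 0. By (2), an algorithm needs exponentially many calls to notice this, even if it holds a handle from every class. Hence an abstract MDP that preserves the optimal value, as those of [3] do, cannot be learned at polynomial cost.

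**Illustrative domain.** Take a Fresh-Lock with $\ell$ hidden bits, and pad the depth to $2\ell+2$. At each live state, add an action that enters a dead-end corridor. Entering a fixed secret $\ell$-bit word along the corridor reveals that state's hidden bit. At the root, add an action with return 0 that waits until a random depth and then drops into a random class.

A policy that does not search wins with probability at most $2^{-\ell}$. UCT does not use the signals found below one root action to choose actions below another. By the argument for (2), it therefore needs $2^{\Omega(\ell)}$ calls when the word is random. A planner that knows the word can simulate the corridor before each move, so $\mathrm{OPT}_T=1$ for some $T=O(\ell^2)$. Polynomially many random rollouts visit all $O(\ell^2)$ classes with high probability. Theorem 1 below then finds a planner with return $1-\epsilon$ using polynomially many calls.

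## 3. A TRADEOFF: LARGER BUDGETS NEED FINER ABSTRACTIONS

Theorem 1 tolerates homomorphism error $\epsilon/(2200H^2T)$. The dependence on $T$ is optimal.

**Claim 3.** *Let $H\ge2$, $\xi\in(0,1]$ and $T\ge 11H^2/\xi$. There is a family of MDPs with $K=H+1$ and $B=4$, each having $\mathrm{OPT}_T\ge0.9$ and a homomorphism with error $\xi$ and at most three classes per depth. Any algorithm that is given a handle from each class, makes $N$ calls and outputs a $T$-planner has expected return at most $(N+T+2)^2\,2^{1-H}$ on some member of the family.*

*Proof.* Let $\ell=H-1$. In Fresh-Lock, give every generated state a uniformly random *tag* in $\{0,1\}^\ell$. The hidden bit of a live state is now $f(\text{tag})$, where the function $f$ indexes the family. Add $\ell$ probe actions. At a live or dead state, probe $j$ leads to a dead state. It signals bit $j$ of the probed state's tag with probability $\xi$, and is blank otherwise. The original classes form a homomorphism with error $\xi$.

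A planner that knows $f$ can read the $\ell$ tags on its path with $\ell^2/\xi$ probes in expectation. Markov's inequality gives $\mathrm{OPT}_T\ge0.9$.

Now draw $f$ uniformly subject to $f(0^\ell)=0$ and $f(1^\ell)=1$, and use these two tags for the given handles. Learning and one episode of planning generate at most $N+T$ more tags. Two of these $N+T+2$ tags coincide with probability at most $(N+T+2)^22^{-\ell-1}$. Until that happens, the experiment is identical to one in which the hidden bits are fair and independent of the tags. In that experiment probe signals are independent of the hidden bits, so (2) bounds the return by $T2^{-\ell}$. Adding the two bounds proves the claim. ∎

**Visits are necessary.** Call a model $\hat M$ *$(T,\epsilon)$-accurate* if $|V_{\hat M}(w)-V_M(w)|\le\epsilon$ for every $T$-program $w$ at the root. The next claim holds instance by instance.

**Claim 4.** *Suppose an algorithm, started from the root, outputs a $(2T,\epsilon)$-accurate model with probability at least $1-\beta$ on every MDP that has an exact homomorphism of size $k$. Let $M$ be such an MDP with an unused signal. Let $G$ be a nonterminal class in which some $T$-program at the root produces a state with probability above $2\epsilon$. Then on $M$ the algorithm visits $G$ with probability at least $1-2\beta$.*

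*Proof.* Obtain $M'$ from $M$ by letting every call in $G$ emit the unused signal. The homomorphism stays exact. Run the given program, make one call at each nonterminal handle it produced, and output 1 if the new signal ever appeared. This $2T$-program has value 0 in $M$ and above $2\epsilon$ in $M'$, so no model is accurate for both. The algorithm's runs on $M$ and $M'$ can be coupled to agree until it makes a call in $G$. Hence it makes no such call with probability at most $2\beta$. ∎

**Computation is a separate obstacle.** Our algorithm calls a solver for small explicit models. A standard reduction for unobservable MDPs (cf. [19]) shows that some hard computation is unavoidable.

**Claim 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm outputs, with probability $2/3$, a polynomial-time $T$-planner with return at least $\mathrm{OPT}_T-1/2$. This holds even if the MDP is given as a table.*

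*Proof.* Take a CNF formula with $v$ variables and $q$ clauses, and chain $q(v+q)$ blocks. Each block draws a hidden uniformly random clause and reads the next $v$ actions as an assignment. The state dies if the clause is violated. The only nonblank signal is a win for surviving to the end. If the formula is satisfiable, then $\mathrm{OPT}_H=1$. Otherwise every action sequence survives with probability at most $e^{-(v+q)}$, and as in (2), $\mathrm{OPT}_T\le Te^{-(v+q)}$. Running the returned planner decides which case holds. ∎

## 4. BUDGETED HOMOMORPHISMS FROM SAMPLE TRAJECTORIES

The input is a set $X_0$ of $m$ handles, called *seeds*, which includes the root. They may be the nodes of a UCT tree. We are also given $k$, $T$ and $\epsilon,\beta\in(0,1)$. Let $\lambda=\epsilon/(2200H^2T)$, let $\Lambda$ be a large constant multiple of $\log(mkKBT/(\lambda\beta))$, and set
$$n_1=\lceil(kB+\Lambda)/\lambda^2\rceil,\qquad n_2=\lceil\Lambda/\lambda^2\rceil,\qquad n_3=\lceil\Lambda T/\lambda\rceil.$$

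The bottom-up method of [3] classifies a state by classifying many of its children. With opaque states, the cost of doing so multiplies at every layer. We instead classify states by tests of at most $T$ calls, which we design in the current model.

**Profiles.** The *profile* of $w$ at $s$ is $z_M(w,s)=(V_M(w,s),L_M(w,s))\in[0,1]\times[1,2T]$. Define
$$\operatorname{gap}\big((V,L),(V',L')\big)=\frac{\max\{|V-V'|,\ |L-L'|/(2T)\}}{\min\{L,L'\}}.$$
The four *variants* of $w$ make the same calls as $w$. They output $Z$, $1-Z$, $Z^\circ$ and $1-Z^\circ$, where $Z^\circ=(1+\text{number of calls})/(2T)$. Applying (1) to the variants shows that two states in one class of a $(T,\lambda)$-homomorphism have gap at most $\lambda$ on every $T$-program.

**Stored data.** We keep a set $X\supseteq X_0$ of expanded handles and a subset $C\subseteq X$ of *centers*. To *expand* a nonterminal $x$, we store $n_1$ samples $(o,y)\sim P(x,a)$ for each action $a$. Let $Y$ be the set of all sampled handles $y$.

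We also keep a set $W$ of $T$-programs, called *tests*. For each $u\in X\cup Y$ and each test for its depth, we estimate the profile once, from $n_2$ runs. Two stored handles of equal depth are *compatible* if their estimated profiles have gap at most $6\lambda$ on every test.

Given a map $h:Y\to C$, the model $\hat M$ has state set $X$. A call at $(x,a)$ in $\hat M$ picks one of the stored samples $(o,y)$ uniformly and returns $(o,h(y))$.

**Splices.** In a run of $w$, let $b_j$ be the number of calls in the subtree of call $j$, counting call $j$ itself. Let $D_i=\sum_{j>i}b_j$. Each call lies in at most $H$ such subtrees, so $D_0$ is at most $H$ times the number of calls.

A *prefix* $\tau$ is the record of a run in the model up to the point where it has chosen some call $i$, say at $(x_\tau,a_\tau)$. The record includes the states behind the run's handles. Fix $\kappa\le1/(2HT)$ and a signal $o$. On input $s$, the *splice* $w[\tau,o]$ does the following.

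1. It resumes the run and answers call $i$ with $(o,s)$.
2. It answers all later calls with the true simulator. This is possible because the model's states are stored handles.
3. It outputs $(Z+2\kappa D_i)/2\in[0,1]$.

We count only the calls at the input and its descendants as calls of the splice, and regard the others as internal randomness. Thus a splice is a $T$-program with $L=\mathbb E[b_i]$. One run of it uses at most $T$ simulator calls in all.

The procedure $\mathrm{Refine}(w,x)$ runs $w$ from $x$ in $\hat M$ a total of $n_3$ times. For every prefix of these runs, every signal and every variant of $w$, it adds the splice with $\kappa=43\lambda$ to $W$.

**The solver.** The solver works on the explicit model $\hat M$ and makes no simulator calls. It answers two kinds of request.

- *Distinguish $x$ from $c$.* It returns a $T$-program whose profiles at $x$ and $c$ in $\hat M$ have gap above $800H\lambda$, or it reports failure. It may report failure only if no $T$-program has gap above $1000H\lambda$.
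- *Plan.* It returns a $T$-planner within $\lambda$ of the best one in $\hat M$.

Exhaustive search over finitely many deterministic programs is a solver, because values and bounds on the gap are linear in a program's randomization.

**Algorithm 1.** Set $X=X_0$, $C=\{s_0\}$ and $W=\emptyset$, and expand the seeds. Repeat the following batch. Tests added in a batch take effect in the next one. Give up if $|C|>k$ or after $k^2$ batches.

1. While some $y\in Y$ is compatible with no center, add $y$ to $C$ and $X$, and expand it. Then let $h(y)$ be any center compatible with $y$, and build $\hat M$.
2. For each $y\in Y$ and each seed $x$ compatible with $y$, ask the solver to distinguish $x$ from $h(y)$. As soon as it returns a program $w$, add $w$ to $W$, call $\mathrm{Refine}(w,x)$ and $\mathrm{Refine}(w,h(y))$, and start the next batch.
3. Ask the solver for a planner $\hat\pi$, and estimate $V_M(\hat\pi)$ from $n_2$ runs. If the estimate is below $V_{\hat M}(\hat\pi)-173HT\lambda$, call $\mathrm{Refine}(\hat\pi,s_0)$ and start the next batch.
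4. Return $\hat\pi$ and the restriction of $\hat M$ to $C$.

Apart from the solver and the execution of the programs it returns, the running time is polynomial.

## 5. BOUNDING PERFORMANCE LOSS

**Notation & Objective of Analysis.** Fix an abstraction $g$, which the algorithm does not know. For a program $w$ at the root, let $\operatorname{miss}(w)$ be the probability that its run in $M$ produces a state whose class contains no seed. We compare $\hat M$ with $M$ on all programs, and $\hat\pi$ with all planners.

**Theorem 1 (Main Result).** *Let $\lambda=\epsilon/(2200H^2T)$, and suppose $M$ has a $(T,\lambda)$-homomorphism $g$ of size at most $k$. Algorithm 1 makes*
$$\tilde O\big((m+k)\,k^3KB^2T^3/\lambda^5\big)$$
*simulator calls. With probability at least $1-\beta$, it returns an MDP $\hat M$ with at most $k$ states and a $T$-planner $\hat\pi$ that satisfy the following.*

*(a) If every class contains a seed, then $\hat M$ is $(T,\epsilon)$-accurate and*
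$$V_M(\hat\pi)\ge \mathrm{OPT}_T-\epsilon.$$

*(b) If $g$ is a homomorphism with error at most $\lambda$, then for any seeds, all $T$-programs $w$ at the root and all $T$-planners $\pi$,*
$$|V_{\hat M}(w)-V_M(w)|\le\epsilon+\operatorname{miss}(w),\qquad V_M(\hat\pi)\ge V_M(\pi)-\epsilon-\operatorname{miss}(\pi).$$

Part (b) is a converse to Claim 4. Accuracy $2\epsilon$ needs seeds only in the classes that some $T$-program reaches with probability above $\epsilon/k$. Part (b) also covers seeds taken from a planner's own trajectories.

**Corollary 2.** *Let $g$ be a homomorphism with error $\xi$ and size $k$, and let $2200H^2T\xi\le\epsilon<1$. Take as seeds all handles from $r$ independent runs of a $T$-program at the root, such as UCT. Suppose a $T$-planner $\pi$ reaches each class with at most $\Gamma$ times the probability that one such run does. Then*
$$\mathbb E\,V_M(\hat\pi)\ge V_M(\pi)-\epsilon-\Gamma k/r-\beta.$$

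*Proof.* If a run reaches class $G$ with probability $q_G$, then $\mathbb E\operatorname{miss}(\pi)\le\sum_G\Gamma q_G(1-q_G)^r\le\Gamma k/r$. Apply Theorem 1(b). ∎

The loss $O(H^2T\xi)+\Gamma k/r$ has the shape observed in [3]. Fewer trajectories or a smaller budget shift the best choice of $g$ toward fewer classes and larger error.

We prove Theorem 1 through six lemmas. The first is a triangle inequality.

**Lemma 3.** *If the consecutive gaps along a sequence of profiles sum to $\sigma\le1/(4T)$, then the gap between its ends is at most $2\sigma$.*

*Proof.* Across a gap $\gamma$, the coordinate $L$ changes by a factor of at most $1+2T\gamma$. So all values of $L$ in the sequence are within a factor $e^{2T\sigma}<2$ of each other. The numerator of the gap obeys the triangle inequality. ∎

Every use below has $\sigma\le384H\lambda<1/(4T)$.

The next lemma extends the simulation lemma [20] to branching searches. It measures errors using continuations in just one of the two MDPs, and we are free to choose which. The term $D_i$ makes the total error linear in $T$.

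**Lemma 4.** *Let $M'$ be a layered MDP with kernel $P'$. Let $Q$ be a layered kernel on a subset of its states, where a call under $Q$ may also halt the run with output 0. Let $\kappa\le1/(2HT)$. Form splices from prefixes of $w$ under $Q$, with later calls answered by $P'$. Call a prefix $\tau$ good if*
$$\mathbb E_{(o,s)\sim Q(x_\tau,a_\tau)}V_{M'}(w[\tau,o],s)\le\mathbb E_{(o,s)\sim P'(x_\tau,a_\tau)}\big[V_{M'}(w[\tau,o],s)+\kappa L_{M'}(w[\tau,o],s)\big],\tag{3}$$
*where halting contributes 0 on the left, and bad otherwise. Then*
$$V_Q(w,x)\le V_{M'}(w,x)+2\kappa H\big(L_{M'}(w,x)-1\big)+2\,\mathbb E_Q[\text{number of bad prefixes}].$$

*Proof.* In hybrid $i$, answer the first $i$ calls by $Q$ and the rest by $P'$. Let $\Psi_i$ be the expectation of $Z+2\kappa D_i$ in hybrid $i$, with halted runs contributing 0. Then $\Psi_T=V_Q(w,x)$ and $\Psi_0\le V_{M'}(w,x)+2\kappa H(L_{M'}(w,x)-1)$.

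Hybrids $i-1$ and $i$ both follow $Q$ until call $i$ is chosen. Runs that end earlier contribute equally to $\Psi_{i-1}$ and $\Psi_i$. Given a prefix $\tau$ that chooses call $i$, the contribution to $\Psi_i$ is twice the left side of (3). Since $D_{i-1}=D_i+b_i$, the contribution to $\Psi_{i-1}$ is twice the right side. The difference is at most 0 if $\tau$ is good, and at most 2 otherwise. Sum over $i$. ∎

**The good event.** A test added in a batch *splits* two stored handles if they are compatible in that batch but their true profiles on the test have gap above $20\lambda$. We assume the following from now on.

- **(E1)** Every estimated profile has gap at most $\lambda$ from the true one, and every estimate in step 3 has error at most $\lambda$.
- **(E2)** For every expanded $(x,a)$, the empirical law of $(o,g(y))$ is within total variation distance $\lambda$ of the true law.
- **(E3)** Whenever a single run in Refine would yield a splitting test with probability above $\lambda/T$, that use of Refine adds one.

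Each instance of these events uses fresh randomness. Given the past, including the hidden states, an instance of (E1) fails with probability at most $4e^{-2n_2\lambda^2}$, by Hoeffding's inequality. An instance of (E2) fails with probability at most $2^{kB}e^{-2n_1\lambda^2}$, by a union bound over sets of (signal, class) pairs. An instance of (E3) fails with probability at most $e^{-n_3\lambda/T}$. All three bounds are at most $4e^{-\Lambda}$. The rule for giving up limits the number of instances to a polynomial in $m,k,K,B,T,1/\lambda$ and $\Lambda$. So all of them hold with probability at least $1-\beta$.

**Lemma 5.** *Stored handles in the same class are always compatible, and $|C|\le k$. At most $\binom k2$ batches add a splitting test.*

*Proof.* For two handles in one class, pass from the first estimate to the first true profile, then to the second true profile, then to the second estimate. Each step has gap at most $\lambda$, so Lemma 3 gives $6\lambda$. A new center is incompatible with all earlier centers, so the centers lie in distinct classes.

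Suppose a test splits $u$ and $v$. Their classes differ. If handles $u'$ and $v'$ from these two classes were compatible in a later batch, we could pass through the profiles
$$u,\quad u',\quad\text{estimate at }u',\quad\text{estimate at }v',\quad v',\quad v$$
with gaps summing to at most $10\lambda$. Lemma 3 would bound the gap between $u$ and $v$ by $20\lambda$, a contradiction. So each pair of classes is split in at most one batch. ∎

**Lemma 6.** *If $\mathrm{Refine}(w,x)$ adds no splitting test, then*
$$V_{\hat M}(w,x)\le V_M(w,x)+86H\lambda\,L_M(w,x)\quad\text{and}\quad\operatorname{gap}\big(z_{\hat M}(w,x),z_M(w,x)\big)\le172H\lambda.$$

*Proof.* Apply Lemma 4 with $M'=M$, with $Q$ the kernel of $\hat M$, and with $\kappa=43\lambda$. Consider a prefix $\tau$ that yields no splitting test. By (E2), we can couple a draw $(o,s)\sim P(x_\tau,a_\tau)$ with a uniform stored sample $(o',y)$ so that $o=o'$ and $g(s)=g(y)$, except with probability $\lambda$.

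When they agree, the splice $w[\tau,o]$ has gap at most $\lambda$ between $s$ and $y$. It has gap at most $20\lambda$ between the compatible handles $y$ and $h(y)$. By Lemma 3, its value at $h(y)$ exceeds its value at $s$ by at most $42\lambda L_M(w[\tau,o],s)$. Disagreement adds at most $\lambda$ to the expectation, and $L\ge1$. Hence $\tau$ is good.

By (E3), a run has a bad prefix with probability at most $\lambda/T$. So the expected number of bad prefixes is at most $\lambda$, and Lemma 4 gives the first inequality.

The same argument applies to all four variants. It bounds both $|V_{\hat M}-V_M|$ and $|L_{\hat M}-L_M|/(2T)$ by $86H\lambda L_M$. In particular, $L_{\hat M}\ge(1-172HT\lambda)L_M\ge L_M/2$, which gives the second inequality. ∎

**Lemma 7.** *Every batch that does not return adds a splitting test. Hence the algorithm returns without giving up.*

*Proof.* Suppose a batch ends in step 2 with program $w$, sample $y$ and seed $x$, and adds no splitting test. Consider the profiles
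$$z_{\hat M}(w,x),\quad z_M(w,x),\quad z_M(w,y),\quad z_M(w,h(y)),\quad z_{\hat M}(w,h(y)).$$
The two outer gaps are at most $172H\lambda$, by Lemma 6. The two inner gaps are at most $20\lambda$, because $w$ splits no pair. Lemma 3 bounds the gap between the ends by $768H\lambda$. But the solver found it to exceed $800H\lambda$, a contradiction.

Suppose instead that the batch ends in step 3 and adds no splitting test. Lemma 6 and $L\le2T$ give $V_M(\hat\pi)\ge V_{\hat M}(\hat\pi)-172HT\lambda$. By (E1) the check in step 3 would have passed, again a contradiction. Lemma 5 now bounds the number of batches and of centers. ∎

Only polynomially many programs have been tried in $M$, and we must draw a conclusion about all of them. We do this by applying Lemma 4 again, now with continuations in the *model*, where the solver has checked every program.

Choose one seed in each class that has a seed, and let $\rho(s)$ be the chosen seed in the class of $s$. Define a kernel $Q^\star$ on $X_0$ as follows. A call at $(x,a)$ draws $(o,s)\sim P(x,a)$ and returns $(o,\rho(s))$. It halts if the class of $s$ has no seed.

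**Lemma 8.** *When the algorithm returns, $V_{Q^\star}(w)\le V_{\hat M}(w)+2002H^2T\lambda$ for every $T$-program $w$ at the root.*

*Proof.* Apply Lemma 4 with $M'$ the final model on all of $X$, with $Q=Q^\star$, and with $\kappa=1001H\lambda\le1/(2HT)$. At any prefix, couple a true draw $(o,s)$ with a stored sample $(o',y)$ as in Lemma 6.

Suppose they agree and $Q^\star$ does not halt. Then the seed $\rho(s)$ is in the class of $y$, so it is compatible with $y$ by Lemma 5. In the last batch, the solver therefore failed to distinguish $\rho(s)$ from $h(y)$. So every $T$-program $v$, and in particular every splice, satisfies
$$V_{\hat M}(v,\rho(s))\le V_{\hat M}(v,h(y))+1000H\lambda\,L_{\hat M}(v,h(y)).$$
Halting contributes 0 to the left side of (3), and disagreement contributes at most $\lambda$. Thus every prefix is good, and the error in Lemma 4 is at most $2\kappa HT$. ∎

*Proof of Theorem 1.* We first compare $M$ with $Q^\star$.

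In case (a), $Q^\star$ never halts and $\operatorname{miss}(w)=0$. Apply Lemma 4 to the variant $1-Z$, with $M'=M$, $Q=Q^\star$ and $\kappa=\lambda$. Every prefix is good by (1), so $V_M(w)\le V_{Q^\star}(w)+2HT\lambda$.

In case (b), couple the runs in $M$ and $Q^\star$ so that signals and classes agree. Each call breaks the agreement with probability at most $\lambda$. While the runs agree, $Q^\star$ halts only if the run in $M$ reaches a class with no seed. So $V_M(w)\le V_{Q^\star}(w)+T\lambda+\operatorname{miss}(w)$.

In both cases, Lemma 8 gives
$$V_M(w)\le V_{\hat M}(w)+2004H^2T\lambda+\operatorname{miss}(w).\tag{4}$$
Applying (4) also to the variant $1-Z$ proves the accuracy statements. The root is a center and all transitions of $\hat M$ lead to centers, so restricting $\hat M$ to $C$ changes no value at the root.

Next, let $\pi$ be any $T$-planner. Step 3, (E1), the solver's guarantee and (4) give
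$$V_M(\hat\pi)\ge V_{\hat M}(\hat\pi)-174HT\lambda\ge V_{\hat M}(\pi)-175HT\lambda\ge V_M(\pi)-2179H^2T\lambda-\operatorname{miss}(\pi).$$
Since $2179H^2T\lambda\le\epsilon$, the planning statements follow.

Finally, there are $O((m+k)Kn_1)$ stored handles and $O(k^2n_3TB)$ tests. Each estimated profile costs at most $n_2T$ calls. The product of these three quantities dominates all other calls and is the stated bound. ∎

## 6. CONCLUSION AND FUTURE WORK

Once the classes of a hidden local homomorphism have been visited, polynomially many further calls give a small model that is accurate for every search within the budget, and a nearly optimal planner for that budget. Our lower bounds show that the visits are necessary, that $\mathrm{OPT}_T$ cannot be replaced by the optimal value, and that the tolerable error must shrink as $1/T$.

The polynomial in Theorem 1 is large, and we have not tried to optimize it. The solver is hard in the worst case, so it would be useful to find domains where it is efficient. The exact dependence of the tolerable error on $H$ also remains open.
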